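# Nonadaptive Sparse Covariance Support Sensing: A $\sqrt{sd}$ Law, up to Logarithmic Factors, for $s\le d^{5/3}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recovery guarantees for a $d\times d$ covariance matrix with $s$ nonzero entries typically ask for at least order $s$ quadratic measurements. We study how far positive definiteness can lower this number when the goal is the support. Suppose that the variances are at most one, that $s\ge 2d$, and that every nonzero entry has magnitude at least $\theta\le 1/40$. For $s\le d^{5/3}\theta^{-2/3}$, we prove that the optimal number of nonadaptive noiseless measurements is $\min\{s,\sqrt{sd}/\theta\}$, up to logarithmic factors. The lower bound covers every randomized linear design and every decoder, even with infinite precision. The upper bound uses quadratic measurements and polynomially many exact arithmetic operations. For i.i.d. Gaussian sensing vectors and Gaussian noise of variance $\sigma^2$, the threshold is $\min\{s,\sqrt{sd}/\theta\}+\sigma^2/\theta^2$, up to logarithmic factors, for all $2d\le s\le d^2$. The lower bound hides one zero entry under Wishart matrices of many ranks, placed on a random partition that the design cannot anticipate.**

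***Index Terms*—Covariance matrix sensing, quadratic measurements, support recovery, positive definiteness, sparsity, linear sketching lower bounds.**

## I. Introduction

A device that cannot store a large covariance matrix $\Sigma\in\mathbb R^{d\times d}$ can often record the energy of the signal along a few directions. This leads to the measurements

$$y_i=a_i^\top\Sigma a_i+\eta_i,\qquad i=1,\dots,m, \tag{1}$$

with sensing vectors $a_i$ and noise $\eta_i$. Wang and Zhao [1] study (1) for a positive definite matrix with $s$ nonzero entries, all above a minimum signal strength $\theta$. Their estimator is designed to match the Frobenius error of an oracle that knows the support. Their analysis assumes a sparse eigenvalue condition, which the least squares term can meet only if $m$ is at least of order $s$. Positive definiteness is imposed on the estimate, but it is not used to save measurements.

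We ask how many measurements it takes to learn what the oracle knows, namely the support. Convex programming recovers the whole matrix from order $s\log(ed^2/s)$ measurements [2], and tensor product sketches have a comparable cost for evenly distributed supports [3]. The sketches in [4], [5] find large entries with an error governed by the Frobenius norm of the remaining ones. Fewer than $s$ measurements can suffice if the matrix also has low rank [6]. We assume nothing about the rank.

Existing lower bounds draw their strength from measurement noise [7], from sampling error [8], [9], or from independent Gaussian entries added to the signal [10]. Only the last source is available in the noiseless problem, and positive definiteness limits it. With $k=s/d$ entries per row, independent perturbations can only have size about $k^{-1/2}$, and the resulting bound stops near $d/\theta^2$. Recent bounds for arbitrary real sketches of Schatten norms [11] use non-Gaussian ensembles, but concern unrestricted dense matrices.

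We show that when $d/\theta^2\le s\le d^{5/3}\theta^{-2/3}$, the answer for nonadaptive designs is the geometric mean $\sqrt{sd}/\theta$ of these two bounds, up to logarithms. For example, if $s=d^{3/2}$ and $\theta$ is constant, about $d^{5/4}$ measurements are necessary and sufficient. In this range, the i.i.d. Gaussian design of [1] is nearly optimal among all nonadaptive linear designs in the noiseless problem.

The main contribution is the lower bound. It borrows the correction of errors by fresh batches from Gross's golfing scheme [12], a reweighting lemma from Cohen et al. [13], and random submatrix estimates in the style of Rudelson and Vershynin [14]. The upper bounds adapt known ideas: approximating a positive semidefinite matrix from sampled columns [15], [16], sketching what remains after a low-rank approximation [17], and controlling Gram matrices through Grothendieck's inequality [18].

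## II. Problem Formulation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise maximum norms, and $\|\cdot\|_0$ for the number of nonzero entries. The letters $c,C$, and the constants hidden in $\lesssim$ and $\asymp$, are absolute. Throughout,

$$L=\log d,\qquad k=s/d,\qquad \mu=\min\{s,\ \sqrt{sd}/\theta\}.$$

**Definition 1.** Let

$$\mathcal C(s)=\{\Sigma\succeq0:\ \max_j\Sigma_{jj}\le1,\ \|\Sigma\|_0\le s\}.$$

Let $\mathcal C(s,\theta)$ consist of the members of $\mathcal C(s)$ whose nonzero entries all have magnitude at least $\theta$.

**Definition 2.** A *scheme* draws symmetric matrices $A_1,\dots,A_m$ from a joint law that does not depend on $\Sigma$. It observes $\mathcal A(\Sigma)=(\langle A_i,\Sigma\rangle)_{i\le m}$ and applies a measurable, possibly randomized decoder that knows the $A_i$. It *recovers the support* if, for each $\Sigma\in\mathcal C(s,\theta)$, it outputs the support of $\Sigma$ with probability at least $2/3$.

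Quadratic measurements are the case $A_i=a_ia_i^\top$. Some results concern the following instance of the model in [1].

**Assumption 3 (Gaussian design).** *In (1), the $a_i$ are i.i.d. $N(0,I)$. The $\eta_i$ are i.i.d., centered, sub-Gaussian with variance proxy $\sigma^2\ge0$, and independent of the $a_i$.*

As in [2], we difference the measurements in pairs. With $u_i=(a_{2i-1}-a_{2i})/\sqrt2$ and $v_i=(a_{2i-1}+a_{2i})/\sqrt2$,

$$z_i:=\tfrac12(y_{2i-1}-y_{2i})=u_i^\top\Sigma v_i+\xi_i. \tag{2}$$

Under Assumption 3, $u_i$ and $v_i$ are independent standard Gaussian vectors, and $\xi_i$ has variance proxy at most $\sigma^2$.

## III. Recovery Algorithm

We first compute a pilot estimate $\widehat\Sigma$, which may be wrong in many entries. Algorithm 1 then corrects it with separate measurements. All sensing vectors are chosen in advance.

> **Algorithm 1: Correct and threshold.**
>
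> **Input:** a pilot $\widehat\Sigma$, the level $\theta$, and $n$ fresh triples $(u_i,v_i,z_i)$ from (2).
>
> 1. Form $\lceil24L\rceil$ equal groups of triples, discarding the remainder.
> 2. For each $(j,l)$, average $(z_i-u_i^\top\widehat\Sigma v_i)u_{ij}v_{il}$ within each group.
> 3. Add the median of these averages to $\widehat\Sigma_{jl}$, and call the result $\widetilde\Sigma_{jl}$.
>
> **Output:** $\{(j,l):|\widetilde\Sigma_{jl}|>\theta/2\}$.

The *least squares pilot* uses $n$ other triples:

$$\widehat\Sigma\in\arg\min_{\Sigma'\in\mathcal C(s)}\sum_{i=1}^n(z_i-u_i^\top\Sigma'v_i)^2. \tag{3}$$

We do not claim that (3) can be solved efficiently.

The *column pilot* is for noiseless measurements and $n\ge s/d$. Draw $q=\lceil nd/s\rceil$ independent uniform indices $j_1,\dots,j_q$, and stack the corresponding columns of $\Sigma$ into one vector. Measure its first $40n$ discrete Fourier coefficients, or all of them if there are fewer. Each coefficient has the form $u^\top\Sigma v$ with complex $u,v$, so by polarization it costs eight real quadratic measurements.

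If the vector has at most $20n$ nonzero entries, Prony's method recovers it in polynomially many exact arithmetic operations [19, Theorem 2.15]. Set $K_0=\Sigma$ and

$$K_t=K_{t-1}-\frac{K_{t-1}\delta_{j_t}\delta_{j_t}^\top K_{t-1}}{(K_{t-1})_{j_tj_t}}, \tag{4}$$

where $\delta_j$ is the $j$th basis vector and a zero pivot is skipped. The pilot is the partial Cholesky approximation $\widehat\Sigma=\Sigma-K_q$, which is computed from the sampled columns alone.

## IV. Statistical Theories

### A. Assumptions

The first assumption is in force for the rest of the paper.

**Assumption 4.** *The dimension $d$ exceeds an absolute constant, $2d\le s\le d^2$, and $0<\theta\le1/40$.*

The second is needed only for lower bounds against arbitrary designs. It implies $k^2\le\mu$.

**Assumption 5.** *The sparsity satisfies $s\le d^{5/3}\theta^{-2/3}$.*

### B. Statistical Guarantees and Consequences

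**Theorem 6 (Lower bound).** *There is an absolute constant $c_0\in(0,1]$ such that the following hold whenever $m\le c_0\mu/L^2$.*

*(a) Under Assumption 5, no scheme with $m$ measurements recovers the support.*

*(b) Under Assumption 3, no decoder recovers the support from $m$ measurements, even if $\sigma=0$. Assumption 5 is not needed here.*

*Both statements remain true under the additional promise $\Sigma\succeq I/4$.*

*Remark 7.* The proof has two parts. First, Wishart blocks with $N$ degrees of freedom hide small perturbations, except on an exceptional subspace of dimension $O(m/N)$ that depends on the design. Second, if the blocks are random, a typical single entry has the same measurements as a perturbation that is spread over all directions. The exceptional subspaces then capture little of it.

**Theorem 8 (Upper bounds).**

*(a) Under Assumption 3, Algorithm 1 with the least squares pilot recovers the support if $m\ge C(\mu L^2+\sigma^2L/\theta^2)$.*

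*(b) Some scheme recovers the support from at most $C\min\{s,\sqrt{sdL}/\theta\}$ noiseless quadratic measurements, using polynomially many exact arithmetic operations.*

**Corollary 9.** *Under Assumption 5, the least number $m^\star$ of noiseless measurements with which a scheme recovers the support satisfies*

$$\frac{\mu}{L^2}\lesssim m^\star\lesssim\mu\sqrt L .$$

*For the Gaussian design with $N(0,\sigma^2)$ noise, and without Assumption 5, the least number $m^\star_G$ satisfies*

$$\frac{\mu}{L^2}+\frac{\sigma^2}{\theta^2}\lesssim m_G^\star\lesssim\mu L^2+\frac{\sigma^2L}{\theta^2}.$$

Theorem 6 also gives the Frobenius error when there are fewer measurements than nonzero entries. Up to logarithms, it is the oracle rate $\sigma\sqrt{s/m}$ with $\sigma^2$ replaced by $d$, although the measurements are exact.

**Corollary 10.** *Let $s\le d^{5/3}$ and $\sqrt{sd}\le m\le c_0s/(3L^2)$. For every scheme with $m$ measurements that outputs an estimate $\widehat\Sigma$, there is a $\Sigma\in\mathcal C(s)$ with*

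$$\mathbb P\Big(\|\widehat\Sigma-\Sigma\|_F\ge cL^{-5/2}\sqrt{sd/m}\Big)\ge\tfrac14 .$$

*The column pilot attains error $C\sqrt{sd/m}$ with probability at least $0.8$ from at most $m$ noiseless measurements.*

*Remark 11.* The saving comes from positive definiteness. If that constraint is replaced by $\|\Sigma\|_{\max}\le1$, support recovery needs $m\gtrsim s/L$ (Appendix A-D).

The saving also requires a growing top eigenvalue, as in models with large correlated clusters. If $\|\Sigma\|\le\kappa$, which is assumed in [1], then $\|\Sigma\|_0\theta^2\le\|\Sigma\|_F^2\le\kappa d$. For $s=\|\Sigma\|_0$ and fixed $\kappa$, this makes $\mu$ of order $s$.

## V. Conclusion and Discussion

For $s\le d^{5/3}\theta^{-2/3}$, positive definiteness lowers the nonadaptive noiseless cost of support recovery from about $s$ to about $\min\{s,\sqrt{sd}/\theta\}$, and no linear design does substantially better. For the Gaussian design, the same law holds up to $s=d^2$.

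The bounds match only up to logarithmic factors. We do not treat adaptive designs, or optimal designs outside Assumption 5. The efficient decoder needs designed, exact measurements, and we do not know whether an efficient decoder reaches the threshold under the Gaussian design.

## Appendix A: Proof of Statistical Theory

Subsection A-A constructs the hard matrices and proves the two steps described in Remark 7. Subsections A-B and A-C prove Theorems 6 and 8, and Subsection A-D derives the consequences. Three quoted results are stated in Appendix B. Standard concentration and Gaussian process inequalities are used by name; see [19], [20]. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in the other parameters.

### A. Technical Lemmata

Fix a partition of $\{1,\dots,d\}$ into blocks. Call it *admissible* if each block has size at most $10(k+L)$ and the squared block sizes sum to at most $s$. Let $\mathbb B$ be the space of block-diagonal matrices, not necessarily symmetric. Let $J\in\mathbb B$ have all its in-block entries equal to one. An *edge* is a pair $e=\{j,l\}$ of distinct indices in one block. For any pair $e=\{j,l\}$, put $E_e=\delta_j\delta_l^\top+\delta_l\delta_j^\top$.

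Let $T$ be the least positive integer with $2^T\lceil\theta^{-2}\rceil\ge k$, and put $N_t=2^{T-t}\lceil\theta^{-2}\rceil$ for $0\le t\le T$. Then

$$T\le1+\log_2k,\qquad N_0\le2\max\{k,N_T\}. \tag{5}$$

For $1\le t\le T$, let $X_t$ be an $N_t\times d$ standard Gaussian matrix, and let $W_t$ be the block-diagonal part of $X_t^\top X_t/N_t$. Let $G$ be a standard Gaussian element of the space of symmetric matrices in $\mathbb B$, with the Frobenius inner product. The matrices $X_1,\dots,X_T,G$ are independent. With $w=c_1/L$ for a small absolute constant $c_1$, define

$$Z=\frac{G}{\sqrt{N_0}}+\sum_{t=1}^T(W_t-I),\qquad \Sigma^0=\tfrac12I+2\theta(J-I)+wZ. \tag{6}$$

For an edge $e$, let $\Sigma^e=\Sigma^0-(\Sigma^0)_eE_e$. This is $\Sigma^0$ with the entry at $e$ set to zero.

**Lemma 12.** *If the partition is admissible, then with probability $1-o(1)$ the matrix $\Sigma^0$ and all the $\Sigma^e$ belong to $\mathcal C(s,\theta)$ and dominate $I/4$.*

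*Proof:* Bernstein's inequality and Gaussian norm bounds give, with probability $1-o(1)$,

$$\|W_t-I\|_{\max}\le\frac{CL}{\sqrt{N_t}}\ \text{ for all }t,\qquad\|G\|_{\max}\le C\sqrt L,\qquad\|G\|\le C\sqrt{k+L}.$$

We have $\sum_tN_t^{-1/2}\le4\theta$ and $N_0\ge k$. A small $c_1$ therefore ensures $\|wZ\|_{\max}\le\theta$, $w\|G\|/\sqrt{N_0}\le1/16$ and $wT\le1/16$.

The edge entries of $\Sigma^0$ then lie in $[\theta,3\theta]$, and its diagonal entries are within $\theta$ of $1/2$. Since $J\succeq0$ and $W_t\succeq0$, every matrix in question has smallest eigenvalue at least $1/2-2\theta-1/8-3\theta\ge1/4$. ∎

Now fix a measurement map $\mathcal A$. Let $\mathcal V$ be the span of the block-diagonal parts of the $A_i$, and let $\Pi$ be the orthogonal projector onto $\mathcal V$. On $\mathbb B$, observing $\mathcal A(R)$ is equivalent to observing $\Pi R$, and $\Pi R=\Pi R^\top$. Let $\tau_e$ be the total variation distance between the laws of $\Pi\Sigma^0$ and $\Pi\Sigma^e$.

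Given orthogonal projectors $I=P_0\succeq P_1\succeq\dots\succeq P_t$ in $\mathbb B$, define for $R\in\mathbb B$

$$|R|_t^2=\min\Big\{\sum_{u=0}^tN_u\|D_u\|_F^2:\ D_u\in\mathbb B,\ D_u=D_uP_u,\ \Pi\sum_{u=0}^tD_u=\Pi R\Big\}. \tag{7}$$

The minimizer is linear in $R$. By Hilbert space duality,

$$|R|_t^2=\sup_{A\in\mathcal V,\ q_t(A)\le1}\langle A,R\rangle^2,\qquad q_t(A)=\sum_{u=0}^t\frac{\|AP_u\|_F^2}{N_u}. \tag{8}$$

Hence $|R|_t^2=\sum_i\langle F_i,R\rangle^2$ for any $q_t$-orthonormal basis $(F_i)$ of $\mathcal V$.

**Lemma 13 (Hiding one entry).** *There are orthogonal projectors $I=P_0\succeq\dots\succeq P_T$ in $\mathbb B$, with $\operatorname{rank}(P_{t-1}-P_t)\le16m/N_t$, such that every edge $e$ satisfies*

$$\tau_e^2\le C\theta^2L^2|E_e|_T^2 .$$

*Proof:* **Step 1: the projectors.** Suppose $P_0,\dots,P_{t-1}$ have been chosen. Take a $q_{t-1}$-orthonormal basis $(F_i)$ of $\mathcal V$, and set $S_t=\sum_iF_i^2$. Then

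$$\operatorname{tr}(P_{t-1}S_tP_{t-1})=\sum_i\|F_iP_{t-1}\|_F^2\le mN_{t-1}=2mN_t .$$

Obtain $P_t$ from $P_{t-1}$ by removing the eigenspaces of $P_{t-1}S_tP_{t-1}$ with eigenvalue above $N_t^2/8$. This removes at most $16m/N_t$ dimensions, keeps $P_t$ in $\mathbb B$, and gives $\|P_tS_tP_t\|\le N_t^2/8$.

For $Y\in\mathbb B$, we have $\operatorname{Var}\langle Y,W_t\rangle\le2\|Y\|_F^2/N_t$. So every $D=DP_t$ in $\mathbb B$ satisfies

$$\mathbb E|(W_t-I)D|_{t-1}^2\le\frac2{N_t}\sum_i\|F_iD^\top\|_F^2=\frac2{N_t}\operatorname{tr}(DS_tD^\top)\le\frac{N_t}4\|D\|_F^2. \tag{9}$$

The projectors are nested, so $q_T(A)\le q_t(A)+2\|AP_t\|_F^2/N_T\le3(N_t/N_T)q_t(A)$. With $\beta=12\theta^2|E_e|_T^2$, (8) gives

$$|E_e|_t^2/N_t\le\beta/4\qquad(0\le t\le T). \tag{10}$$

Put $\varepsilon=\theta^2L^2|E_e|_T^2$. We may assume $\varepsilon\le1$, and then $\beta\le1/2$.

**Step 2: the coupling.** We perturb $X_T,X_{T-1},\dots,X_1$ in this order. The matrix $\Delta_t$ records the change that remains to be produced. Start from $\Delta_T=-(2\theta/w)E_e$.

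At stage $t\ge1$, declare failure if $|\Delta_t|_t>1$. Otherwise, let $D_t$ be the last component of the minimizer in (7) for $\Delta_t$, so that

$$N_t\|D_t\|_F^2+|\Delta_t-D_t|_{t-1}^2\le|\Delta_t|_t^2\le1. \tag{11}$$

Set

$$X_t'=X_t(I+D_t/2),\qquad W_t'=(I+D_t/2)^\top W_t(I+D_t/2),$$

$$\Delta_{t-1}=\Delta_t+W_t-W_t'-(W_t)_eE_e .$$

Because $D_t\in\mathbb B$, the matrix $W_t'$ is the block-diagonal part of $X_t'^\top X_t'/N_t$. After stage 1, set

$$\Gamma'=\Pi\big(\sqrt{N_0}\,\Delta_0+G-G_eE_e\big).$$

If failure occurs, use $D_t=0$ at that stage and all later ones, and set $\Gamma'=\Pi G$.

By (6), $\Pi\Sigma^0=f(X_1,\dots,X_T,\Pi G)$ for a fixed function $f$. If there is no failure, summing the recursion gives

$$\sum_tW_t'+\Delta_0=\sum_tW_t-\Big(\frac{2\theta}w+\sum_t(W_t)_e\Big)E_e .$$

On that event, therefore,

$$\Pi\Sigma^e=f(X_1',\dots,X_T',\Gamma'). \tag{12}$$

**Step 3: the remainder stays small.** Condition on $X_T,\dots,X_{t+1}$, suppose stage $t$ is carried out, and write $D=D_t$. Modulo the kernel of $\Pi$,

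$$\Delta_{t-1}\equiv(\Delta_t-D)-\Xi-\tfrac14D^\top W_tD,\qquad\Xi=(W_t-I)D+(W_t)_eE_e .$$

The matrix $\Xi$ is centered, and $(W_t)_e$ has variance $1/N_t$. By (9) and (10), $\mathbb E|\Xi|_{t-1}^2\le\frac12N_t\|D\|_F^2+\beta$. Together with (11), this yields

$$\mathbb E|\Delta_t-D-\Xi|_{t-1}^2\le|\Delta_t|_t^2-\tfrac12N_t\|D\|_F^2+\beta .$$

The matrix $D^\top W_tD$ is positive semidefinite and is unchanged by right multiplication by $P_{t-1}$. Its trace is a nonnegative Gaussian quadratic form with mean $\|D\|_F^2$, so the second moment of the trace is at most $3\|D\|_F^4$. By (7) and (11),

$$\mathbb E\big|\tfrac14D^\top W_tD\big|_{t-1}^2\le\tfrac3{16}N_{t-1}\|D\|_F^4\le|\Delta_t|_t^2/N_t .$$

Apply $|x+y|^2\le(1+a)|x|^2+(1+1/a)|y|^2$ with $a=N_t^{-1/2}$ to get

$$\mathbb E|\Delta_{t-1}|_{t-1}^2+\tfrac12N_t\|D\|_F^2\le(1+3N_t^{-1/2})(|\Delta_t|_t^2+\beta). \tag{13}$$

Let $\Psi_t=|\Delta_t|_t^2+\frac12\sum_{u>t}N_u\|D_u\|_F^2$, frozen at its current value upon failure. By (13), $\mathbb E\Psi_{t-1}\le(1+3N_t^{-1/2})(\mathbb E\Psi_t+\beta)$. Since $\sum_tN_t^{-1/2}\le1$,

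$$\mathbb E\Psi_0\le C(\Psi_T+T\beta)\le C\varepsilon .$$

Failure forces $\Psi_0>1$, so it has probability at most $C\varepsilon$.

**Step 4: relative entropy.** By (11), $\|D_t/2\|\le1/2$. Thus the primed past determines the unprimed past, and hence determines $D_t$. Given the past, the relative entropy of $X_t'$ with respect to a standard Gaussian matrix is

$$N_t\Big(\operatorname{tr}(D_t/2)+\tfrac18\|D_t\|_F^2-\log\det(I+D_t/2)\Big)\le\tfrac12N_t\|D_t\|_F^2 .$$

Here we used $|\log\det(I+F)-\operatorname{tr}F|\le\|F\|_F^2$ for $\|F\|\le1/2$, which follows from the power series.

Given all the $X_t'$ and no failure, $\Gamma'$ is Gaussian on $\mathcal V$. Its mean has squared norm $N_0\|\Pi\Delta_0\|_F^2=|\Delta_0|_0^2$. Its covariance is the identity, except for one eigenvalue $1-\lambda$, where $\lambda=\|\Pi E_e\|_F^2/2\le\beta$ by (10). Its relative entropy with respect to $\Pi G$ is therefore

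$$\tfrac12|\Delta_0|_0^2+\tfrac12\big(-\lambda-\log(1-\lambda)\big)\le\tfrac12|\Delta_0|_0^2+\lambda. \tag{14}$$

By the chain rule, the relative entropy of $(X_1',\dots,X_T',\Gamma')$ with respect to $(X_1,\dots,X_T,\Pi G)$ is at most $\mathbb E\Psi_0+\beta\le C\varepsilon$. Pinsker's inequality and (12) give $\tau_e\le C\sqrt\varepsilon+C\varepsilon$, which proves the lemma. ∎

The projectors in Lemma 13 depend on the design, and we know only their ranks. The next property makes that knowledge sufficient.

**Definition 14.** A set $\mathcal E$ of edges is *$C_0$-spread* if there are $R_e,Q_e\in\mathbb B$, for $e\in\mathcal E$, such that $\mathcal A(E_e)=\mathcal A(R_e+Q_e)$ and

$$\sum_e\|R_e\|_F^2\le C_0m,\qquad\Big\|\sum_eR_e^\top R_e\Big\|\le C_0\Big(\frac1L+\frac1k\Big)\frac\mu d,\qquad\sum_e\|Q_e\|_F^2\le C_0\frac{m^2}s. \tag{15}$$

**Lemma 15.** *If $m\le c_0\mu/L^2$ with $c_0\le1$, and $\mathcal E$ is $C_0$-spread, then $\sum_{e\in\mathcal E}\tau_e^2\le CC_0c_0s$.*

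*Proof:* In (7), represent $R_e$ by $D_T=R_eP_T$ and $D_{t-1}=R_e(P_{t-1}-P_t)$ for $1\le t\le T$. Represent $Q_e$ by $D_0=Q_e$. The rank bounds of Lemma 13 give

$$\frac12\sum_e|E_e|_T^2\le N_T\sum_e\|R_e\|_F^2+32Tm\Big\|\sum_eR_e^\top R_e\Big\|+N_0\sum_e\|Q_e\|_F^2 .$$

By (5), $T(1/L+1/k)\le C$ and $N_0m/s\le2\mu/d+2N_T$. So the right side is at most $CC_0m(\theta^{-2}+\mu/d)$. Lemma 13 now yields $\sum_e\tau_e^2\le CC_0c_0(\mu+\theta^2\mu^2/d)$. Both terms in the last parentheses are at most $s$. ∎

We will twice use the following fact. If $F$ is a linear matrix-valued map, then

$$\sum_ex_ex_e^\top\preceq\sum_ib_ib_i^\top\quad\Longrightarrow\quad\sum_eF(x_e)^\top F(x_e)\preceq\sum_iF(b_i)^\top F(b_i). \tag{16}$$

Indeed, for each vector $v$, the map $x\mapsto\|F(x)v\|_2^2$ is a nonnegative quadratic form.

We now randomize the partition. Give each index an independent uniform color from a set of $M=\lceil200d/k\rceil$ colors, and take the color classes as blocks. Let $h=\lfloor d/2\rfloor$. A *cross pair* joins a left index in $\{1,\dots,h\}$ to a right index in $\{h+1,\dots,2h\}$. We identify cross pairs with the entries of an $h\times h$ matrix. Let $\mathcal M$ be the set of monochromatic cross pairs. The events $\{e\in\mathcal M\}$ have probability $1/M$ and are pairwise independent.

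**Lemma 16 (Random blocks spread every design).** *Suppose Assumption 5 holds and $1\le m\le\mu/L^2$. For every $\mathcal A$, there is a set $\mathcal G$ of at least $0.99h^2$ cross pairs, not depending on the colors, such that $\mathcal G\cap\mathcal M$ is $C_0$-spread with probability at least $0.97$. The constant $C_0$ is absolute.*

*Proof:* **Step 1: reweighting.** For each cross pair, let $\phi_e=\mathcal A(E_e)$. Apply Lemma 18 with $\alpha=100m/h^2$. It gives weights $\omega_e\in[0,1]$ such that $\mathcal G=\{e:\omega_e=1\}$ has the required size. After an invertible linear change of coordinates on their span, the vectors $\omega_e\phi_e$ become vectors $\psi_e\in\mathbb R^r$, with $r\le m$, satisfying

$$\sum_e\psi_e\psi_e^\top=I,\qquad\|\psi_e\|_2^2\le\alpha .$$

For $x\in\mathbb R^r$, let $B(x)$ be the $h\times h$ matrix with entries $\omega_e\langle\psi_e,x\rangle$. Put $B_i=B(\delta_i)$. The map $B$ is a contraction into the Frobenius norm, so

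$$\sum_i(B_i)_e^2\le\alpha,\qquad\sum_i\|B_i\|_F^2\le m,\qquad\sum_i\langle B_i,Y\rangle^2\le\|Y\|_F^2\ \text{ for all }Y. \tag{17}$$

**Step 2: representing an entry inside the blocks.** Write $Y_{\mathcal M}$ for $Y$ with its entries outside $\mathcal M$ set to zero. Let $\Phi=M\sum_{e\in\mathcal M}\psi_e\psi_e^\top$. Let $\Pi_+$ and $\Pi_-$ be its spectral projectors for $[1/2,\infty)$ and $(0,1/2)$. Pairwise independence gives

$$\mathbb E\operatorname{rank}\Pi_-\le4\,\mathbb E\|\Phi-I\|_F^2\le4M\sum_e\|\psi_e\|_2^4\le4M\alpha m\lesssim m^2/s. \tag{18}$$

For $e\in\mathcal M$, the vector $\psi_e$ lies in the range of $\Phi$. Hence $\psi_e=\Phi(x_e+x_e')$, where $x_e=\Phi^\dagger\Pi_+\psi_e$ and $x_e'=\Phi^\dagger\Pi_-\psi_e$. Undoing the change of coordinates gives, for $e\in\mathcal G\cap\mathcal M$,

$$\phi_e=\sum_{f\in\mathcal M}M\,B(x_e+x_e')_f\,\phi_f. \tag{19}$$

We have $\sum_{e\in\mathcal M}\psi_e\psi_e^\top=\Phi/M$ and $\|MB(x)_{\mathcal M}\|_F^2\le Mx^\top\Phi x$. Consequently,

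$$\sum_{e\in\mathcal M}x_ex_e^\top\preceq\frac2MI,\qquad\sum_{e\in\mathcal M}\|MB(x_e')_{\mathcal M}\|_F^2\le\operatorname{rank}\Pi_-. \tag{20}$$

Let $S=\sum_iB_i^\top B_i$, and let $H$ be its spectral projector for eigenvalues above $Lm/k$. Put $H^\perp=I-H$ and define

$$R_e=2M\begin{pmatrix}0&(B(x_e)H^\perp)_{\mathcal M}\\ \big((B(x_e)H)_{\mathcal M}\big)^\top&0\end{pmatrix},\qquad Q_e=2M\begin{pmatrix}0&B(x_e')_{\mathcal M}\\0&0\end{pmatrix},$$

padded with zeros if $d$ is odd. These matrices lie in $\mathbb B$. Since $\mathcal A$ is invariant under transposition, (19) says that $\mathcal A(E_e)=\mathcal A(R_e+Q_e)$.

By (18), (20) and Markov's inequality, the third bound in (15) holds with probability $0.99$. By (16) and (20),

$$\sum_e\|R_e\|_F^2\le8M\sum_i\Big(\|(B_iH^\perp)_{\mathcal M}\|_F^2+\|(B_iH)_{\mathcal M}\|_F^2\Big).$$

The right side has mean at most $8m$. So the first bound in (15) also holds with probability $0.99$.

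**Step 3: the operator norm.** For a color $\gamma$, let $U_\gamma$ and $V_\gamma$ be the coordinate projectors onto the left and right indices of that color. They are independent, and $Y_{\mathcal M}=\sum_\gamma U_\gamma YV_\gamma$. Define

$$Y_j=\sum_iB_i^\top\delta_j\delta_j^\top B_i,\qquad S^{(\gamma)}=\sum_{\text{left }j\text{ of color }\gamma}H^\perp Y_jH^\perp,\qquad S'=\sum_iB_iHB_i^\top .$$

The matrix $R_e^\top R_e$ splits according to side and color. By (16) and (20),

$$\Big\|\sum_eR_e^\top R_e\Big\|\le8M\max_\gamma\max\Big\{\|V_\gamma S^{(\gamma)}V_\gamma\|,\ \|HV_\gamma H\|\,\|U_\gamma S'U_\gamma\|\Big\}. \tag{21}$$

Put $\nu=h\alpha\asymp m/d$, and recall that $M\asymp d/k$. We collect four deterministic facts.

- By (17), each of $S_{ll}$, $S'_{jj}$ and $\operatorname{tr}Y_j$ is at most $\nu$.
- Since $H\preceq kS/(Lm)$, we have $\operatorname{rank}H\le k/L$ and $H_{ll}\lesssim1/(ML)$.
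- Expanding $H$ in an orthonormal basis and using the last part of (17) gives $\|S'\|\le\operatorname{rank}H$.
- We have $\sum_jY_j=S$, $H^\perp SH^\perp\preceq S$, $\|H^\perp SH^\perp\|\le Lm/k$, and $(H^\perp Y_jH^\perp)_{ll}\le2\alpha+2\nu H_{ll}$.

Apply Lemma 19 and a union bound over $O(d^2)$ events. With probability $1-o(1)$, for all $\gamma$ and $l$,

$$\|HV_\gamma H\|\lesssim\frac1M,\qquad\|U_\gamma S'U_\gamma\|\lesssim\frac{k^2}{dL}+L\nu,$$

$$\|S^{(\gamma)}\|\lesssim L\nu,\qquad S^{(\gamma)}_{ll}\lesssim\frac\nu M+L\alpha .$$

The matrix $S^{(\gamma)}$ depends only on the left colors. Conditioning on them and applying Lemma 19 once more gives, with probability $1-o(1)$ and for all $\gamma$,

$$\|V_\gamma S^{(\gamma)}V_\gamma\|\lesssim L\nu/M+L^2\alpha .$$

Substitution in (21) yields

$$\Big\|\sum_eR_e^\top R_e\Big\|\lesssim\frac{k^2}{dL}+\frac{Lm}d+\frac{L^2m}{kd}.$$

Since $k^2\le\mu$ and $L^2m\le\mu$, this is the second bound in (15). ∎

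For the Gaussian design, a fixed partition suffices. Take as many blocks of size $\lfloor k\rfloor$ as possible, and leave the other indices as singletons. This partition is admissible and has $p\asymp s$ edges.

**Lemma 17.** *Under Assumption 3, with $m=\lfloor c_0\mu/L^2\rfloor$, the set of all edges of this partition is $C_0$-spread with probability $1-o(1)$. The constant $C_0$ is absolute and does not depend on $c_0\le1$.*

*Proof:* Let $b_i\in\mathbb R^p$ have coordinates $a_{ij}a_{il}$, indexed by edges. These vectors are independent and centered. Their $\psi_1$ norms are bounded by the Hanson–Wright inequality.

The variable $\|b_i\|_2^2/p$ is a Gaussian polynomial of degree four with mean one. Its variance is $O(k/p)=O(1/d)$, because only edges sharing an index contribute covariance. Gaussian hypercontractivity bounds its sixth central moment by $Cd^{-3}$. Since $m\le d^2$, all these variables are within $1/4$ of one with probability $1-o(1)$.

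Also $m\to\infty$ and $m/p\to0$. By Lemma 20, with probability $1-o(1)$, the projector $\Pi_b$ onto the span of the $b_i$ satisfies $\Pi_b\preceq\frac2p\sum_ib_ib_i^\top$.

Let $F(x)=\sum_fx_fE_f$, and take $R_e=F(\Pi_b\delta_e)$ and $Q_e=0$. Then $\mathcal A(R_e)=\mathcal A(E_e)$ and $\sum_e\|R_e\|_F^2\le2m$. By (16), $\sum_eR_e^2\preceq\frac2p\sum_iF(b_i)^2$.

Fix a block, and let $\bar a_i$ be the restriction of $a_i$ to it. On this block, $F(b_i)=\bar a_i\bar a_i^\top-\operatorname{diag}(\bar a_i\bar a_i^\top)$. Hence

$$\Big\|\sum_iF(b_i)^2\Big\|\le4\max_{\text{blocks}}\ \max_i\|\bar a_i\|_2^2\ \Big\|\sum_i\bar a_i\bar a_i^\top\Big\|\lesssim(k+L)m$$

with probability $1-o(1)$. The last step uses $m\ge k+L$, which holds for large $d$ because $\mu\ge d\sqrt k$. Dividing by $p\asymp dk$ proves (15). ∎

### B. Proof of Theorem 6

*Proof:* For (a), draw the colors, then a uniform $e\in\mathcal M$, and then the matrices in (6). These choices are independent of the scheme.

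The expected number of ordered monochromatic pairs of distinct indices is at most $d^2/M\le s/200$. By Markov's and Chernoff's inequalities, and because $d\le s/2$, the partition is admissible with probability $0.99-o(1)$. By Chebyshev's inequality, $|\mathcal M|\ge h^2/(2M)\gtrsim s$ with probability $1-o(1)$. If $\mathcal M$ is empty, choose $e$ arbitrarily and put $\tau_e=1$.

Suppose the output $\widehat{\mathcal S}$ of the scheme is correct with probability at least $2/3$ for every $\Sigma\in\mathcal C(s,\theta)$ with $\Sigma\succeq I/4$. By Lemma 12,

$$\mathbb P(e\in\widehat{\mathcal S}\text{ on input }\Sigma^0)-\mathbb P(e\in\widehat{\mathcal S}\text{ on input }\Sigma^e)\ge\tfrac13-0.02-o(1). \tag{22}$$

Conditioning on $\mathcal A$, the colors and $e$ shows that the left side is at most $\mathbb E\tau_e$.

Fix $\mathcal A$, and take $\mathcal G$ from Lemma 16. Since $\mathbb E|\mathcal M\setminus\mathcal G|\le0.01h^2/M$, we have $\mathbb P(e\notin\mathcal G)\le0.02+o(1)$. Lemmas 15 and 16 and the Cauchy–Schwarz inequality give

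$$\mathbb E\tau_e\le0.03+0.02+C\sqrt{c_0}+o(1).$$

For a small absolute $c_0$, this contradicts (22).

For (b), we may assume $m=\lfloor c_0\mu/L^2\rfloor$ and $\sigma=0$, since a decoder can ignore measurements and simulate noise. Use the fixed partition and a uniform edge $e$. Then (22) still holds, while Lemmas 15 and 17 give $\mathbb E\tau_e\le C\sqrt{c_0}+o(1)$. This is again a contradiction. ∎

### C. Proof of Theorem 8

*Proof:* **The correction step.** Condition on the pilot, and put $\Delta=\Sigma-\widehat\Sigma$. Each term averaged in Algorithm 1 has mean $\Delta_{jl}$ and second moment at most $9\|\Delta\|_F^2+\sigma^2$. Apply Chebyshev's inequality within groups, Hoeffding's inequality across groups, and a union bound over entries. For $n\ge\lceil24L\rceil$, with probability at least $1-1/d$,

$$\|\widetilde\Sigma-\Sigma\|_{\max}\le C\big(\|\widehat\Sigma-\Sigma\|_F+\sigma\big)\sqrt{L/n}. \tag{23}$$

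The output is correct whenever this error is below $\theta/2$.

**Part (b).** If $s\le\sqrt{sdL}/\theta$, apply Prony's method to all columns at once, using $O(s)$ measurements. Otherwise, use the column pilot. The sampled columns have at most $qs/d\le2n$ nonzero entries in expectation, so they are recovered with probability at least $0.9$.

In (4), $0\preceq K_t\preceq K_{t-1}$. Thus $\|K_t\|_F$ is nonincreasing and all pivots are at most one. It follows that

$$\mathbb E[\operatorname{tr}K_{t-1}-\operatorname{tr}K_t]\ge\mathbb E\|K_{t-1}\|_F^2/d\ge\mathbb E\|K_q\|_F^2/d .$$

Summing over $t$ gives $\mathbb E\|K_q\|_F^2\le d^2/q\le sd/n$. Hence, with probability at least $0.8$,

$$\|\widehat\Sigma-\Sigma\|_F^2\le10sd/n. \tag{24}$$

By (23), $n=\lceil C\sqrt{sdL}/\theta\rceil$ suffices. The scheme uses at most $322n$ measurements.

**Part (a).** Write $g(\mathcal H)$ for the Gaussian width of a set of matrices. We first show that

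$$g(\mathcal C(s))\lesssim\sqrt{sd}\,L^{3/2}. \tag{25}$$

By Grothendieck's inequality, each $\Sigma\in\mathcal C(s)$ equals $2\,\mathbb E[xy^\top]$ for some random pair of sign vectors $(x,y)$ [18]. By Hoeffding's inequality, for every $r\ge1$ some average of $r$ matrices $2xy^\top$ is within $\epsilon_r=C\sqrt{L/r}$ of $\Sigma$ in every entry. There are at most $4^{dr}$ such averages.

Set to zero the entries of this average that have magnitude at most $\epsilon_r$. The result vanishes off the support of $\Sigma$, so it is within $2\sqrt s\,\epsilon_r$ of $\Sigma$ in Frobenius norm. The metric entropy of $\mathcal C(s)$ at radius $\rho\le\sqrt s$ is therefore at most $CsdL/\rho^2$. For $\rho\le1$, counting supports and comparing volumes gives the bound $s\log(3d^3/\rho)$. Dudley's integral, split at $\rho=1$, proves (25).

Take $n=\lfloor m/4\rfloor$, so that $n\ge dL$. Let $\mathcal H=-\mathcal H$ be a bounded set of matrices, and let $\mathsf U$ have rows $u_i^\top$. Conditioning on $\xi$ and $\mathsf U$, the Sudakov–Fernique and Chevet inequalities give

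$$\mathbb E\sup_{\Delta\in\mathcal H}\frac1n\sum_i\xi_iu_i^\top\Delta v_i\le\frac{g(\mathcal H)}n\,\mathbb E\|\operatorname{diag}(\xi)\mathsf U\|\lesssim\frac{g(\mathcal H)}n\,\mathbb E\big(\|\xi\|_2+\sqrt d\,\|\xi\|_\infty\big)\lesssim\frac{\sigma g(\mathcal H)}{\sqrt n}. \tag{26}$$

The second and fourth moments of $u^\top\Delta v$ give $\mathbb E|u^\top\Delta v|\ge\|\Delta\|_F/3$. Symmetrization, contraction, and (26) with random signs in place of $\xi$ then yield

$$\mathbb E\sup_{\Delta\in\mathcal H}\Big(\tfrac13\|\Delta\|_F-\frac1n\sum_i|u_i^\top\Delta v_i|\Big)_+\lesssim\frac{g(\mathcal H)}{\sqrt n}. \tag{27}$$

With probability at least $0.8$, both suprema are at most ten times their bounds. By (3), the error $\Delta=\widehat\Sigma-\Sigma$ satisfies

$$\Big(\frac1n\sum_i|u_i^\top\Delta v_i|\Big)^2\le\frac1n\sum_i(u_i^\top\Delta v_i)^2\le\frac2n\sum_i\xi_iu_i^\top\Delta v_i. \tag{28}$$

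If $\mu=\sqrt{sd}/\theta$, take $\mathcal H=\mathcal C(s)-\mathcal C(s)$. Then (25)–(28) give $\|\Delta\|_F\lesssim\sigma+L^{3/2}\sqrt{sd/n}$.

If $\mu=s$, let $\mathcal H$ be the matrices with unit Frobenius norm and at most $2s$ nonzero entries. Its width is $O(\sqrt{sL})$, and $n\ge CsL^2$. By homogeneity, (26)–(28) give $\|\Delta\|_F\lesssim\sigma$.

In both cases, the right side of (23) is below $\theta/2$ under the stated condition on $m$. ∎

### D. Proofs of Corollaries 9 and 10 and Remark 11

*Proof of Corollary 9:* Only the bound $m_G^\star\gtrsim\sigma^2/\theta^2$ remains. The matrices $I/2$ and $I/2+\theta E_{\{1,2\}}$ belong to $\mathcal C(s,\theta)$ and have different supports. The relative entropy between the corresponding joint laws of design and data is $2m\theta^2/\sigma^2$. Pinsker's inequality completes the proof. ∎

*Proof of Corollary 10:* The upper bound is (24) with $n=\lfloor m/320\rfloor\ge s/d$. For the lower bound, put $\theta=c_0\sqrt{sd}/(3mL^2)$. Assumptions 4 and 5 hold, and $3m\le c_0\mu/L^2$.

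Suppose an estimator has error below $cL^{-5/2}\sqrt{sd/m}$ with probability above $3/4$ throughout $\mathcal C(s)$. Use it as the pilot in Algorithm 1, with $n=m$ noiseless triples. For small $c$, (23) gives support recovery from $3m$ measurements. This contradicts Theorem 6(a). ∎

*Proof of the first claim of Remark 11:* Use the fixed partition of Lemma 17 and $\Sigma^0=J/2+cG/\sqrt L$. Its in-block entries lie in $[1/4,3/4]$ with probability $1-o(1)$. Obtain $\Sigma^e$ by setting the entry at a uniform edge to zero.

The Gaussian calculation in (14) gives $\tau_e^2\le CL\|\Pi E_e\|_F^2$, a bound that is trivial if $\|\Pi E_e\|_F>1$. Since $\sum_e\|\Pi E_e\|_F^2\le2m$, we obtain $\mathbb E\tau_e\le C\sqrt{Lm/s}$. The testing inequality (22) then forces $m\gtrsim s/L$. ∎

## Appendix B: Preliminary Lemmas

**Lemma 18** ([13, Lemma 1]). *For a finite family of vectors $\phi_e\in\mathbb R^m$ and $\alpha>0$, there are weights $\omega_e\in[0,1]$, at most $m/\alpha$ of which differ from one, such that*

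$$\omega_e^2\,\phi_e^\top\Big(\sum_f\omega_f^2\phi_f\phi_f^\top\Big)^\dagger\phi_e\le\alpha\quad\text{for all }e.$$

**Lemma 19** (Matrix Chernoff bound, [21, Theorem 1.1]). *Let $Y_j\succeq0$ be fixed matrices of order at most $d$, and let $\zeta_j$ be independent Bernoulli variables with mean $1/M$. With probability at least $1-d^{-4}$,*

$$\Big\|\sum_j\zeta_jY_j\Big\|\le C\Big(\frac1M\Big\|\sum_jY_j\Big\|+L\max_j\|Y_j\|\Big).$$

*In particular, let $Y\succeq0$ and $U=\operatorname{diag}(\zeta_j)$. Taking $Y_j=Y^{1/2}\delta_j\delta_j^\top Y^{1/2}$ gives, with the same probability,*

$$\|UYU\|=\|Y^{1/2}UY^{1/2}\|\le C\Big(\frac{\|Y\|}M+L\max_jY_{jj}\Big).$$

**Lemma 20** (A case of [22, Theorem 3.3]). *Let $m\le p$. Let $b_1,\dots,b_m\in\mathbb R^p$ be independent centered vectors such that $\langle b_i,v\rangle$ has $\psi_1$ norm bounded by an absolute constant for every unit vector $v$. Then*

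$$\Big\|\big(\langle b_i,b_j\rangle/p\big)_{i,j}-I\Big\|\le\frac14+C\sqrt{\frac mp}\,\log\Big(e\sqrt{\frac pm}\Big)$$

*with probability at least $1-Ce^{-c\sqrt m}-2\,\mathbb P\big(\max_i\big|\|b_i\|_2^2/p-1\big|\ge1/4\big)$.*
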